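\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}_{[0,1]}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title[Cutting batches in a Processor Sharing queue]{How far the cutting of batches into jobs can improve the sojourn time tail in a light-tailed Processor Sharing queue}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
The $M^{[X]}/M/1$ Processor Sharing queue with geometric batches is obtained by cutting exponential requests into jobs at Poisson points. The tail of its batch sojourn time decays only at the rate of the busy period. We study how much can be gained by cutting differently. Arrivals are Poisson, the load is $\varrho<1$, request sizes satisfy Cram\'er's condition, and requests are cut independently of one another and of the state of the queue. Let $\gamma_0$ be the decay rate under First Come First Served. We prove that no cutting rule gives a decay rate above $(1-\varrho^2/2)\gamma_0$, and we construct rules that achieve any rate below $\gamma_0/2$ at every load. The constant $1/2$ is therefore sharp. For exponential requests and at most $1/(1-q)$ jobs per batch on average, the best rate is asymptotic to $\bigl(\frac{1}{\log(1/q)}-\frac{q}{1-q}\bigr)\gamma_0$ as $\varrho\to1$, and periodic cutting attains it in this limit.
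\end{abstract}

\maketitle

\section{Introduction}
\label{Sec:Intro}

We consider a server of unit capacity that receives requests according to a Poisson process with rate $\lambda$. The request sizes are independent copies of a variable $W>0$, and the load $\varrho=\lambda\E W$ is less than 1. On arrival, a request is cut into a batch of $B$ jobs with positive sizes $S_1,\dots,S_B$ that add up to $W$. All jobs in the system are served under the Processor Sharing (PS) discipline. We denote by $\Omega$ the stationary sojourn time of a batch, which ends when its last job leaves.

A \emph{cutting rule} is a conditional law of the finite list $(S_1,\dots,S_B)$ given $W$, applied independently to each request. It may be tuned to $\lambda$ and to the law of $W$, but it does not see the state of the queue.

The $M^{[X]}/M/1$-PS queue corresponds to one such rule. Let $W$ be exponential with rate $1-q$, where $q\in(0,1)$, and cut it at the points of a Poisson process with rate $q$. Then $\P(B=b)=(1-q)q^{b-1}$, and the jobs are independent unit exponentials. Motivated by the parallel processing of radio frames, Guillemin, Simonian, Nasri and Quintuna Rodriguez \cite{source} used the Laplace transform found in \cite{transform} to obtain, for this queue,
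\begin{equation}
\label{baseline}
\P(\Omega>x)\sim C_1\,x^{-5/6}\exp\left(-(\sqrt{1-q}-\sqrt{\lambda})^2x-C_2\,x^{1/3}\right)
\end{equation}
with positive constants $C_1$ and $C_2$ (their $\rho$ is our $\lambda$). The same form holds for a single job \cite{GQS} and for the $M/M/1$-PS queue \cite{BBMN,Flatto}.

The decay rate in \eqref{baseline} is that of the busy period, and it is of order $(1-\varrho)^2$ in heavy traffic. If the same requests are served First Come First Served (FCFS), the rate is $1-q-\lambda$, which is of order $1-\varrho$. A designer who must use a PS server may still choose where to cut. We ask how far this choice can improve \eqref{baseline}.

Earlier work on decay rates takes the jobs as given. FCFS has the best possible rate \cite{SR}, and the best prefactor was found in \cite{YS}. Mandjes and Zwart \cite{MZ} showed that PS has the rate of the busy period when job sizes have a light, but not too light, tail; see \cite{EMZ} for discriminatory PS. The results closest to ours are those of Egorova, Zwart and Boxma \cite{EZB}, who computed the larger rate of the $M/D/1$-PS queue, and of Egorova and Zwart \cite{EZ} for a job of given size. Better rates can also be obtained by limiting the number of jobs in service \cite{NWZ}. For batches, Roberts and Rossi \cite{RR} observed in simulations of mean values that the largest job is penalized when job sizes vary. We know of no earlier optimization of the decay rate over cutting rules.

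Let $\gamma_0$ be the FCFS rate and let $\gamma^*$ be the supremum of the decay rates of $\Omega$ over all cutting rules. Our main result is that, at every load and for every law of $W$ satisfying the Cram\'er condition \eqref{cramer} below,
\begin{equation}
\label{sandwich}
\frac12\;\le\;\frac{\gamma^*}{\gamma_0}\;\le\;1-\frac{\varrho^2}{2}.
\end{equation}
So cutting can always recover half of the FCFS rate, and in heavy traffic it cannot recover more, however many jobs are used. For the requests of \cite{source}, we also find the best heavy traffic rate among rules that use no more jobs on average than the Poisson cut. It is attained by cutting periodically, which leaves the laws of both $W$ and $B$ unchanged.

Section~\ref{preliminary} introduces virtual time and a criterion for exponential decay. The theorems are stated and proved in Section~\ref{bounds}, and Section~\ref{conclusion} lists what remains open. The longer proofs of lemmas are in the appendices.

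\section{Preliminary results}
\label{preliminary}

Let $\Lambda(s)=\lambda\E(e^{sW}-1)$. We assume throughout that
\begin{equation}
\label{cramer}
\Lambda(\gamma_0)=\gamma_0\text{ for some }\gamma_0>0,\qquad \Lambda<\infty\text{ in a neighborhood of }\gamma_0 .
\end{equation}
The concave function $s-\Lambda(s)$ is nonnegative on $[0,\gamma_0]$. Its maximum $\gamma_b$, the decay rate of the busy period, is reached at a point $\beta\in(0,\gamma_0)$ with $\Lambda'(\beta)=1$.

The workload does not depend on the cutting rule. We use two classical facts about it \cite{Asmussen}. The stationary workload $V$ satisfies $\P(V>x)\sim Ce^{-\gamma_0x}$ for some $C>0$. The time needed to empty the system from a given workload $V$ has mean $V/(1-\varrho)$ and variance $\lambda V\E W^2/(1-\varrho)^3$.

For a given rule, we set
$$
\gamma^-=\liminf_{x\to\infty}\frac{-\log\P(\Omega>x)}{x},\qquad
\gamma^+=\limsup_{x\to\infty}\frac{-\log\P(\Omega>x)}{x},
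$$
and we define $\gamma^*$ as the supremum of $\gamma^-$ over all rules. Let $\delta\in(0,\infty]$ be the essential supremum of $\max_iS_i$, and let
$$
c=\frac{\E\sum_iS_i^2}{2\delta\,\E W}\in\left(0,\tfrac12\right]\quad\text{if }\delta<\infty,\qquad c=0\quad\text{if }\delta=\infty.
$$

Suppose now that $\delta<\infty$ and fix a unit $d\ge\delta$. Unless stated otherwise, $d=\delta$. The \emph{shape} of a list of jobs is the function
$$
f(a)=d\cdot\#\{i:S_i>da\}\quad(a\ge0),\qquad f(a)=0\quad(a<0).
$$
The shape of a batch is nonnegative, nonincreasing on $[0,1)$ and zero elsewhere, and its integral is $W$. We call any random function with these properties a shape, even if it does not come from a rule. For the shape of a rule with $d=\delta$, the function $k=\lambda\E f$ satisfies
\begin{equation}
\label{moments}
\int_0^1k(a)\,da=\varrho,\qquad\int_0^1a\,k(a)\,da=\varrho c .
\end{equation}

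Start the queue at time 0 from a given nonempty state, with workload $V$. Let $f_0$ be the shape of the residual job sizes, which are at most $\delta$. Let $Q(t)$ be the number of jobs at time $t$, and let $T_\infty$ be the first time at which the system is empty. The \emph{virtual time} is
$$
u(t)=\int_0^t\frac{ds}{d\cdot Q(s)},\qquad 0\le t\le T_\infty .
$$
Its inverse is denoted by $T$, with $T(u)=T_\infty$ for $u\ge u(T_\infty)$. A job of size $S$ stays for a virtual duration $S/d$. Hence, if the batches that arrive in $(0,T_\infty]$ have virtual arrival times $u_j$ and shapes $f_j$, $j\ge1$, then almost everywhere
\begin{equation}
\label{branching}
T'(u)=f_0(u)+\sum_{j\ge1}f_j(u-u_j).
\end{equation}
This is the time change of Yashkov \cite{Yashkov} and Grishechkin \cite{Grishechkin}, which turns a PS queue into a branching process.

For a shape $f$ and a bounded measurable function $\phi:\mathbb{R}\to[0,\infty)$, define
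$$
\F_f\phi(v)=\lambda\,\E\left(e^{(f*\phi)(v)}-1\right),\qquad (f*\phi)(v)=\int_0^1f(a)\phi(v-a)\,da .
$$
The operator $\F_f$ is monotone and convex, and it maps a constant $s$ to $\Lambda(s)$. We say that $\theta>0$ is \emph{admissible} for $f$ if some such function $\phi$ satisfies
\begin{equation}
\label{super}
\phi\ge\theta\one+\F_f\phi\quad\text{on }\mathbb{R}.
\end{equation}
The next lemma gives the usual branching identities in the form that we need.

\begin{lemma}
\label{lemmabranch}
Let $f$ be the shape of a rule and fix the initial state.
\begin{enumerate}
\item[(i)] The function $m(u)=\E T(u)$, extended by $0$ for $u<0$, is absolutely continuous. It satisfies $m'=f_0+k*m'$ and $\int m'=V/(1-\varrho)$.
\item[(ii)] If $\phi$ satisfies \eqref{super}, then $\E e^{\theta(T(u+1)-T(u))}\le e^{(f_0*\phi)(u+1)}$ for all $u\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the compensation formula for the marked Poisson process of arrivals, the sum in \eqref{branching} has mean
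$$
\E\int_0^{T_\infty}k(u-u(t))\,dt=\int_0^\infty k(u-w)\,\E T'(w)\,dw .
$$
Since $\int m'=\E T_\infty$, this proves (i). For (ii), let $v=u+1$ and
$$
X=\sum_{j\ge1}(f_j*\phi)(v-u_j)-\int_0^{T_\infty}\F_f\phi(v-u(t))\,dt .
$$
The variable $e^X$ is the value at time $T_\infty$ of an exponential supermartingale of the arrival process, so $\E e^X\le1$. By \eqref{branching} and \eqref{super},
$$
X+(f_0*\phi)(v)=\int_0^\infty(\phi-\F_f\phi)(v-w)\,T'(w)\,dw\ge\theta\,(T(u+1)-T(u)),
$$
and (ii) follows.
\end{proof}

Admissible rates are achieved by actual rules. The proof is in Appendix~\ref{appcriterion}.

\begin{lemma}
\label{lemmacriterion}
Let $\theta$ be admissible for a shape $f$, and let $0<\theta'<\theta$. There is $\varepsilon>0$ such that $\gamma^-\ge\theta'$ for every rule whose shape $g$, in some unit, satisfies $\|g-f\|_{L^1}\le\varepsilon$ almost surely. In particular, if $f$ is the shape of a rule, then this rule has $\gamma^-\ge\theta$.
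\end{lemma}

\section{Bounds on the decay rate}
\label{bounds}

\subsection{Main results}

The first theorem bounds the tail of $\Omega$ from below under every rule. It also shows that the bound is exact in heavy traffic, and it identifies the rules that beat the busy period.

\begin{theorem}
\label{thlower}
Under \eqref{cramer}, every cutting rule has the following properties.
\begin{enumerate}
\item[(i)] We have $\gamma^+\le\kappa\gamma_0$, where
\begin{equation}
\label{defkappa}
\kappa=\min\left\{1-\varrho^2(1-c),\ \frac{\varrho}{e^\varrho-1}\right\}.
\end{equation}
\item[(ii)] If the rule and the law of $W$ are fixed and $\varrho\to1$, then $\gamma^\pm/\gamma_0\to c$.
\item[(iii)] If $\delta=\infty$, then $\gamma^-=\gamma^+=\gamma_b$. If $\delta<\infty$, then $\gamma^->\gamma_b$.
\end{enumerate}
\end{theorem}

The case $\delta=\infty$ of (iii) is a batch version of the theorem of \cite{MZ}, and it rests on the same overload scenario. The second theorem gives the matching construction.

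\begin{theorem}
\label{thhalf}
Under \eqref{cramer}, for every $\theta<\gamma_0/2$ there is a deterministic cutting rule with $\E B<\infty$ and $\gamma^-\ge\theta$. Consequently \eqref{sandwich} holds, and $\gamma^*/\gamma_0\to1/2$ as $\varrho\to1$, uniformly over the laws of $W$ that satisfy \eqref{cramer}.
\end{theorem}

We now return to the requests of \cite{source}. The \emph{periodic rule} with step $\delta$ cuts a request into as many jobs of size $\delta$ as possible, plus one job for the remainder.

\begin{theorem}
\label{thgeom}
Let $W$ be exponential with rate $1-q>\lambda$, so that $\gamma_0=1-q-\lambda$, and set
$$
\delta_q=\frac{\log(1/q)}{1-q},\qquad c_q=\frac{1}{\log(1/q)}-\frac{q}{1-q}.
$$
\begin{enumerate}
\item[(i)] Every rule with $\E B\le1/(1-q)$ has $\gamma^+\le\left(1-\varrho^2(1-c_q)\right)\gamma_0$.
\item[(ii)] The periodic rule with step $\delta_q$ has $\P(B=b)=(1-q)q^{b-1}$. It satisfies $\gamma^-\ge\frac{c_q}{1+c_q}\gamma_0$ at every load, and $\gamma^-\sim c_q\gamma_0$ as $\varrho\to1$ with $q$ fixed.
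\end{enumerate}
The best rate under the constraint $\E B\le1/(1-q)$ is thus asymptotic to $c_q\gamma_0$ as $\varrho\to1$.
\end{theorem}

For example, take $q=1/2$ and $\varrho=0.95$. The rate in \eqref{baseline} is about $0.013\,\gamma_0$. The periodic rule has a rate of at least $0.306\,\gamma_0$, and no rule with two jobs per batch on average exceeds $0.498\,\gamma_0$. With no limit on the number of jobs, $\gamma^*$ lies between $0.5\,\gamma_0$ and $0.549\,\gamma_0$.

The following lemma is the reason for the bound \eqref{defkappa}. A job of maximal size stays for one unit of virtual time. However a workload $V$ is divided among the jobs present, some unit of virtual time in the near future lasts at least $V/\kappa$ on average. A related comparison of PS with FCFS, along sample paths, appears in \cite{BB}.

\begin{lemma}
\label{lemmawindow}
Let $d=\delta<\infty$. For every initial state,
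$$
M:=\max_{0\le u\le1}\bigl(m(u+1)-m(u)\bigr)\ge V/\kappa .
$$
\end{lemma}

\begin{proof}
By Lemma~\ref{lemmabranch}(i),
\begin{equation}
\label{renewal}
m(u)=\int_0^uf_0(a)\,da+\int_0^1k(a)m(u-a)\,da,\qquad u\ge0 .
\end{equation}
The functions $f_0$, $k$ and $a\mapsto m(u-a)$ are nonincreasing on $[0,1]$. Chebyshev's integral inequality therefore gives
$$
m(u)\ge Vu+\varrho\int_0^um(w)\,dw,\qquad 0\le u\le1 .
$$
By Gronwall's inequality, $M\ge m(1)\ge V(e^\varrho-1)/\varrho$. Taking $u=1$ also yields $\int_0^1m\le(M-V)/\varrho$.

For $u\ge1$, Equation~\eqref{renewal} reads
$$
V=(1-\varrho)m(u)+\int_0^1k(a)\bigl(m(u)-m(u-a)\bigr)\,da .
$$
We integrate this over $u\in[1,2]$. We have $\int_1^2m\le M+\int_0^1m$ and
$$
\int_1^2\bigl(m(u)-m(u-a)\bigr)\,du=\int_{1-a}^1\bigl(m(w+1)-m(w)\bigr)\,dw\le aM .
$$
With \eqref{moments}, we obtain
$$
V\le(1-\varrho)\left(M+\frac{M-V}{\varrho}\right)+\varrho cM,
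$$
which is equivalent to $V\le(1-\varrho^2+\varrho^2c)M$.
\end{proof}

\subsection{Estimates of the tail}

The first estimate turns Lemma~\ref{lemmawindow} into a lower bound on $\P(\Omega>x)$ and also covers unbounded jobs. It is proved in Appendix~\ref{applower}.

\begin{lemma}
\label{lemmalower}
If $\delta<\infty$, then $\gamma^+\le\kappa\gamma_0$. If $\delta=\infty$, then $\gamma^+\le\gamma_b$.
\end{lemma}

For Theorem~\ref{thhalf}, we cut a part $p\le1/\gamma_0$ of each request into jobs of maximal size, and the rest into jobs whose sizes are spread uniformly below this maximum. Requests much smaller than $1/\gamma_0$ are thus cut almost evenly, but large ones are not. The following lemma is proved in Appendix~\ref{apphalf}.

\begin{lemma}
\label{lemmahalf}
The rate $\gamma_0/2$ is admissible for the shape
\begin{equation}
\label{trapezoid}
f(a)=p+2(W-p)(1-a)\quad(0\le a<1),\qquad p=\frac{1-e^{-\gamma_0W}}{\gamma_0}.
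\end{equation}
\end{lemma}

The remaining admissible rates are obtained in Appendix~\ref{apprates}.

\begin{lemma}
\label{lemmarates}
Let $f$ be the shape of a rule with $d=\delta<\infty$.
\begin{enumerate}
\item[(i)] Some $\theta>\gamma_b$ is admissible for $f$.
\item[(ii)] Fix the rule, the law of $W$ and $b\in(0,c)$. Then $b\gamma_0$ is admissible for $f$ when $\varrho$ is close enough to $1$.
\item[(iii)] If $W$ is exponential and the rule is periodic, then $\frac{c}{1+c}\gamma_0$ is admissible for $f$.
\end{enumerate}
\end{lemma}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thlower}]
If a batch of size $W$ finds a workload $V$ and stays longer than $x$, then the work arriving in the next $x$ time units exceeds $x-V-W$. Chernoff's bound gives $\P(\Omega>x)\le\E e^{\beta(V+W)}e^{-\gamma_bx}$, so $\gamma^-\ge\gamma_b$ for every rule. Part (iii) now follows from Lemmas~\ref{lemmacriterion}, \ref{lemmalower} and \ref{lemmarates}(i).

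If $\delta<\infty$, part (i) is contained in Lemma~\ref{lemmalower}. Part (ii) then follows from (i) and from Lemmas~\ref{lemmacriterion} and \ref{lemmarates}(ii).

If $\delta=\infty$, then $c=0$. Since $\Lambda(\beta)\ge\varrho\beta$, we have $\gamma^+=\gamma_b\le(1-\varrho)\gamma_0$. This gives (ii). It also gives (i), because $1-\varrho$ is smaller than both terms in \eqref{defkappa}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thhalf}]
Let $f$ be given by \eqref{trapezoid} and let $d>0$. For each integer $i\ge1$ with $id<f(0)$, create a job whose size is $d$ times the length of the interval $\{a:f(a)\ge id\}$. In the unit $d$, these jobs have shape $d\lfloor f/d\rfloor$ almost everywhere. The work left over is less than $d$, and we put it in one more job.

This rule has $B\le1+2W/d$, and its shape $g$ satisfies $\|g-f\|_{L^1}\le2d$. By Lemmas~\ref{lemmacriterion} and \ref{lemmahalf}, it has $\gamma^-\ge\theta$ when $d$ is small. The upper bound in \eqref{sandwich} follows from Theorem~\ref{thlower}(i), since $c\le1/2$.
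\end{proof}

\begin{proof}[Proof of Theorem~\ref{thgeom}]
Consider the periodic rule with step $\delta$, and set $y=(1-q)\delta$. It has $B=\lceil W/\delta\rceil$, so $\P(B>b)=e^{-yb}$ and $\E B=1/(1-e^{-y})$. For $0\le a<1$,
\begin{equation}
\label{periodicmean}
\E f(a)=\delta\sum_{j\ge0}\P\bigl(W>(j+a)\delta\bigr)=\frac{\delta e^{-ya}}{1-e^{-y}} .
\end{equation}
By \eqref{moments}, its constant $c$ is the mean of the density proportional to $e^{-ya}$ on $[0,1]$. This mean is $1/y-1/(e^y-1)$. It decreases in $y$ and equals $c_q$ when $\delta=\delta_q$. Part (ii) follows from Lemmas~\ref{lemmacriterion} and \ref{lemmarates}(iii) and from Theorem~\ref{thlower}(ii).

For (i), it is enough by Theorem~\ref{thlower}(i) to show that $c\le c_q$, and we may assume that $\delta<\infty$. Any rule has $B\ge\lceil W/\delta\rceil$, so the constraint on $\E B$ forces $\delta\ge\delta_q$. Moving work from a job to one that is at least as large increases $\sum_iS_i^2$. Among the lists with sum $W$ and entries at most $\delta$, the periodic one therefore maximizes $\sum_iS_i^2$. Hence $c\le1/y-1/(e^y-1)\le c_q$.
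\end{proof}

We close this section by showing that the second term in \eqref{defkappa} is also sharp: for $\varrho<\log2$, it is the best bound on $\gamma^*/\gamma_0$ that depends on the load alone. Fix $\varrho'\in(\varrho,\log2)$ and $t\in(0,1)$. Let requests of sizes $1/n$ and $n$ arrive at rates $a_n$ and $b_n$, chosen so that the load is $\varrho$ and $\gamma_0=1$. These two linear conditions give $a_n\sim\varrho n$ and $b_n\sim(1-\varrho)e^{-n}$. Thus $\Lambda(t)\to\varrho t$, and $\Lambda(s)\le\varrho's$ on $[0,t]$ for large $n$.

Let $\theta=t\varrho'/(e^{\varrho'}-1)$. Let $\phi(v)$ equal $0$ for $v<0$, $\theta e^{\varrho'v}$ on $[0,1]$, and $\theta$ for $v>1$. Then $\int_{v-1}^v\phi\le t$ for all $v$, and $\varrho't\le\theta$. It follows that \eqref{super} holds for the constant shape $f=W$ on $[0,1)$. Discretizing this shape as in the proof of Theorem~\ref{thhalf} gives $\gamma^*\ge\theta$. It remains to let $t\to1$ and $\varrho'\to\varrho$.

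\section{Conclusion}
\label{conclusion}

The decay rate in \eqref{baseline} is shared by all cutting rules with unbounded jobs, and every rule with bounded jobs improves on it. For Poisson arrivals, under Cram\'er's condition, rules that do not see the queue can come arbitrarily close to half of the FCFS rate at every load. In heavy traffic they cannot do better. With exponential requests, two jobs per batch on average already give the heavy traffic constant $c_{1/2}\approx0.44$.

We have not determined $\gamma^*$ exactly for a given law of $W$ at a fixed load. Our estimates are logarithmic and say nothing about prefactors. Rules that depend on the state of the queue, and any overhead caused by cutting, are outside the model.

\appendix

\section{Proof of Lemma~\ref{lemmacriterion}}
\label{appcriterion}

Let $\phi$ satisfy \eqref{super}. Write $\theta'=(1-s)\theta$, and set $\tilde\phi=(1-s)\phi+s\beta$ and $K=\sup\tilde\phi$. By convexity,
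$$
\tilde\phi-\F_f\tilde\phi\ge\theta'\one+s\gamma_b .
$$
Choose $\varepsilon>0$ such that $\varepsilon K+(e^{\varepsilon K}-1)(K+\lambda)\le s\gamma_b$.

Consider a rule whose shape $g$ in the unit $d$ satisfies $\|g-f\|_{L^1}\le\varepsilon$. From now on we use the unit $(1+\varepsilon)d$, in which its shape is
$$
\tilde g(a)=(1+\varepsilon)g((1+\varepsilon)a)\le(1+\varepsilon)g(a).
$$
The function $\chi=\tilde\phi/(1+\varepsilon)$ satisfies $\chi\ge\tilde\phi-\varepsilon K$ and $\tilde g*\chi\le g*\tilde\phi\le f*\tilde\phi+\varepsilon K$. Hence
$$
\F_{\tilde g}\chi\le\F_f\tilde\phi+(e^{\varepsilon K}-1)(K+\lambda),
$$
and therefore $\chi\ge\theta'\one+\F_{\tilde g}\chi$.

Consider a busy period started by a single batch. We apply Lemma~\ref{lemmabranch}(ii) and average over this batch. For all $u\ge0$,
\begin{equation}
\label{windowbound}
\E e^{\theta'(T(u+1)-T(u))}\le1+\F_{\tilde g}\chi(u+1)/\lambda\le1+K/\lambda .
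\end{equation}
Let $N$ be the number of batches in the busy period. If $N>j$, the total size of the first $j$ requests is at least the sum of the first $j$ interarrival times. Thus $\P(N>j)\le\bigl((\lambda+\Lambda(\beta))/(\lambda+\beta)\bigr)^j$, which decays geometrically.

Set $\eta=\varepsilon/(1+\varepsilon)$. Each batch stays for a virtual duration of at most $1-\eta$, so the virtual length of the busy period is at most $N$. The stay of each batch is therefore contained in $[j\eta,j\eta+1]$ for some integer $0\le j\le N/\eta$. By regeneration, $\P(\Omega>x)$ is the mean number of batches of the busy period that stay longer than $x$, divided by $\E N\ge1$. From \eqref{windowbound}, we get
$$
\P(\Omega>x)\le\E(N;N>x^2)+x^2\left(1+\frac{x^2}{\eta}\right)\left(1+\frac K\lambda\right)e^{-\theta'x}.
$$
The first term decays exponentially in $x^2$, so $\gamma^-\ge\theta'$.

\section{Proof of Lemma~\ref{lemmalower}}
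\label{applower}

Since arrivals are Poisson, $\Omega$ is distributed as the sojourn time of an independent tagged batch added to the stationary queue at time 0.

\subsection*{Bounded jobs}

Let $d=\delta$ and $\kappa'>\kappa$. The size $\delta$ need not be attained, so we first shorten the window to a length $\ell\in[1/2,1)$. The functions $f_0$ and $k$ are nonincreasing on $[0,\infty)$. By Lemma~\ref{lemmabranch}(i), we thus have for $u\ge0$
$$
m(u+1)-m(u+\ell)\le(1-\ell)V+\frac{V}{1-\varrho}\int_0^{1-\ell}k(a)\,da .
$$
By Lemma~\ref{lemmawindow}, we can choose $\ell<1$ and $\varepsilon>0$ such that, for every initial state, the variable
$$
\Xi=\max_{0\le u\le1}\bigl(T(u+\ell)-T(u)\bigr)
$$
has mean at least $(1/\kappa'+\varepsilon)V$. Then $\E(\Xi;\Xi>V/\kappa')\ge\varepsilon V$.

We also have $\E\Xi^2\le\E T_\infty^2\le CV^2$ for $V\ge1$, with a constant $C$ that does not depend on the state. The Cauchy--Schwarz inequality gives $\P(\Xi>V/\kappa')\ge\varepsilon^2/C$ for such states. In the stationary queue, with $\Xi=0$ if the system is empty at time 0, it follows that for large $x$
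\begin{equation}
\label{step1}
\P(\Xi>x)\ge\frac{\varepsilon^2}{C}\,\P(V>\kappa'x).
\end{equation}

Let $\Sigma(t)$ be the time that elapses after $t$ until either the virtual time has advanced by $\ell$ or the system is empty. The process $\Sigma$ is stationary, $t+\Sigma(t)$ is nondecreasing, and $T(u+\ell)-T(u)=\Sigma(T(u))$.

Suppose that $\Sigma(t)\le x$ for all $t\in[0,2x]$. Then $T(\ell)\le x$ and $T(1)\le T(2\ell)\le2x$, so that $\Xi\le x$. Consequently, if $\Xi>x$, there is $t\in[0,2x]$ with $\Sigma(t)>x$, and then $\Sigma(\lceil t\rceil)>x-1$. By stationarity,
\begin{equation}
\label{step2}
\P(\Xi>x)\le(2x+2)\,\P(\Sigma(0)>x-1).
\end{equation}

Now add the tagged batch at time 0. By induction over arrivals and departures, this decreases neither the residual size of any job nor the number of jobs, at any later time. So at every time before $\Sigma(0)$, each tagged job has received less than $\ell\delta$ units of service. Therefore
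\begin{equation}
\label{step3}
\P(\Omega>x-1)\ge\P\left(\max_iS_i\ge\ell\delta\right)\P(\Sigma(0)>x-1).
\end{equation}
The first factor is positive by the definition of $\delta$. Inequalities \eqref{step1}--\eqref{step3} give $\gamma^+\le\kappa'\gamma_0$, and we let $\kappa'\downarrow\kappa$.

\subsection*{Unbounded jobs}

For $a>0$, call $W_a=\sum_i\min(S_i,a)$ the truncated work of a batch, and set
$$
\Lambda_a(s)=\lambda\E(e^{sW_a}-1),\qquad I_a(y)=\sup_{s\ge0}\bigl(sy-\Lambda_a(s)\bigr)<\infty .
$$
By Cram\'er's theorem, for $y\ge1$ the truncated work arriving in an interval of length $h$ is at least $yh$ with probability $e^{-I_a(y)h+o(h)}$.

Fix an integer $n\ge2$. Consider the event that the arriving truncated work is at least $3h$ in $[-h,0)$ and at least $h$ in each interval $[jh,(j+1)h)$, $0\le j\le n-2$. On this event, at each time $jh$ with $0\le j\le n-1$, the residual sizes $R_i$ of the jobs present satisfy $\sum_i\min(R_i,a)\ge2h$. Under PS, no job can then receive $a$ units of service during the next $h$ time units. A tagged job of size larger than $na$ thus stays longer than $nh$.

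Since $\delta=\infty$, the tagged batch contains such a job with positive probability. Letting $h\to\infty$ gives $\gamma^+\le\bigl(I_a(3)+(n-1)I_a(1)\bigr)/n$, and letting $n\to\infty$ gives $\gamma^+\le I_a(1)$.

Finally, take $s_1>\gamma_0$ with $\Lambda(s_1)<\infty$. As $a\to\infty$, $\Lambda_a$ increases to $\Lambda$, uniformly on $[0,s_1]$ by Dini's theorem. For large $a$ we have $\Lambda_a(s_1)>s_1$, so the supremum defining $I_a(1)$ may be restricted to $[0,s_1]$. Hence $I_a(1)\to\gamma_b$.

\section{Proof of Lemma~\ref{lemmahalf}}
\label{apphalf}

After multiplying $W$ and $f$ by $\gamma_0$ and dividing $\lambda$, $\phi$ and $\theta$ by $\gamma_0$, we may assume that $\gamma_0=1$. Then $p=1-e^{-W}$, and $\hat\E X=\lambda\E\bigl((e^W-1)X\bigr)$ is the expectation under a probability measure. Set
$$
\bar p=\hat\E p\in(0,1),\qquad h=\min\left(1,\frac{6\bar p}{5}\right),\qquad G(y,z)=\hat\E\,\frac{1-e^{-py-(W-p)z}}{p}\quad(z\ge0).
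$$
The function $G$ is nondecreasing in both variables, and $G(1,1)=1$.

We look for $\phi$ in the form $1-\xi$. Define
$$
A\xi(v)=\int_0^1\xi(v-a)\,da,\qquad D\xi(v)=2\int_0^1(1-a)\xi(v-a)\,da .
$$
Then $f*\phi=W-pA\xi-(W-p)D\xi$. Since $e^W-1=pe^W$, we get $\F_f\phi=1-G(A\xi,D\xi)$. It is thus enough to find a bounded function $\xi\le1$ with $D\xi\ge0$ and
\begin{equation}
\label{goal}
\xi+\tfrac12\one\le G(A\xi,D\xi)\quad\text{on }\mathbb{R}.
\end{equation}
We take $\xi=1$ on $(-\infty,0)$, where \eqref{goal} is then an equality.

\subsection*{Two lower bounds on $G$}

We claim that
\begin{align}
G(y,z)&\ge y+\frac{\bar p}{2}(z-y^2)&&\text{for }0\le z\le y\le1,\label{G1}\\
G(y,z)&\ge\frac{1-e^{-hy}}{h}&&\text{for }|y|\le\tfrac12,\ z\ge0.\label{G2}
\end{align}

For \eqref{G1}, we show that the integrand of $G$ is at least $y+\frac p2(z-y^2)$. The integrand is concave in $z$, so only the endpoints need to be checked. At $z=0$, use $1-e^{-t}\ge t-t^2/2$ for $t\ge0$. At $z=y$, the integrand is $(1-(1-p)^y)/p=y+\frac p2y(1-y)+\cdots$, and all terms of this binomial series are nonnegative.

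For \eqref{G2}, we may take $z=0$. The quantity $(1-e^{-py})/p$ is nonincreasing in $p$, which settles the case $h=1$. Suppose that $h=6\bar p/5<1$, and write
$$
\frac{1-e^{-py}}{p}=y-py^2e_2(-py),\qquad e_2(t)=\frac{e^t-1-t}{t^2}=\int_0^1(1-s)e^{st}\,ds .
$$
We need $\hat\E\bigl(p\,e_2(-py)\bigr)\le h\,e_2(-hy)$. The function $e_2$ is increasing, with
$$
e_2(-\tfrac12)=0.426\ldots>\tfrac5{12},\qquad e_2(0)=\tfrac12,\qquad e_2(\tfrac12)=0.594\ldots<\tfrac35 .
$$
For $-\frac12\le y\le0$, the left side is at most $3\bar p/5=h/2\le h\,e_2(-hy)$. For $0\le y\le\frac12$, it is at most $\bar p/2=5h/12\le h\,e_2(-hy)$. This proves \eqref{G2}.

\subsection*{The interval $[0,1]$}

For $0\le v\le1$, set
$$
y_0(v)=\frac{3-e^v}{2},\quad z_0(v)=1-v,\quad r=z_0-y_0^2,\quad \xi(v)=1-\frac{e^v}{2}+\frac{\bar p}{2}r(v).
$$
We have $0\le z_0\le y_0\le1$, and direct integration gives
\begin{equation}
\label{AD}
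\begin{aligned}
A\xi(v)&=y_0(v)+\frac{\bar p}{2}\int_0^vr(w)\,dw,\\
D\xi(v)&=z_0(v)+\bar p\int_0^v(1-v+w)r(w)\,dw .
\end{aligned}
\end{equation}
Now $r(0)=0$ and $r'(v)=\frac12(e^v-1)(2-e^v)$. So $r$ increases to its maximum $\frac34-\log2$ at $v=\log2$ and then decreases to $r(1)<0$. It changes sign at a single point $w_0\in(0,1)$. Moreover,
\begin{equation}
\label{J}
\int_0^1w\,r(w)\,dw=\frac{23-3e^2}{48}=0.01735\ldots>\frac1{60}.
\end{equation}
It follows that
$$
w_0\int_0^vr(w)\,dw\ge\int_0^vw\,r(w)\,dw\ge0,\qquad0\le v\le1 .
$$
By \eqref{AD}, we have $A\xi\ge y_0$ and $D\xi\ge z_0$ on $[0,1]$. Then \eqref{G1} gives
$$
G(A\xi,D\xi)\ge G(y_0,z_0)\ge y_0+\frac{\bar p}{2}r=\xi+\frac12,
$$
which is \eqref{goal} on $[0,1]$.

Since $r'\le1/8$, the function $\xi$ decreases on $[0,1]$, from $1/2$ to a value of at least $1-e/2-(3-e)^2/8>-1/2$. Thus $|\xi|\le1/2$ on $[0,1]$.

\subsection*{The half-line $(1,\infty)$}

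We continue $\xi$ as a solution of the delay equation $\xi=(1-e^{-hA\xi})/h$. This is the equation associated with single jobs of constant size, and it becomes linear under a logarithmic substitution, as in the analysis of the $M/G/1$-PS queue \cite{EZB,Yashkov}. Set
$$
\tau(v)=\exp\left(h\int_0^v\xi(w)\,dw\right)\quad(0\le v\le1),\qquad C=\tau(1)-\int_0^1\tau(w)\,dw .
$$

We first show that $C\ge0$. With $\zeta(w)=\int_w^1\xi$, this means that $\int_0^1e^{-h\zeta}\le1$. By \eqref{J} and $\bar p\ge5h/6$,
$$
\int_0^1\zeta(w)\,dw=\int_0^1w\,\xi(w)\,dw=\frac{\bar p}{2}\int_0^1w\,r(w)\,dw\ge\frac{h}{144}.
$$
Furthermore, $\zeta(0)-\zeta(w)=w-\frac12(e^w-1)+\frac{\bar p}{2}\int_0^wr$ lies in $[0,L]$, where
$$
L=\left(\log2-\tfrac12\right)+\tfrac12\left(\tfrac34-\log2\right)=0.2215\ldots,\qquad L^2<\tfrac1{18}.
$$
Hoeffding's lemma states that $\log\E e^{tX}\le t\E X+t^2L^2/8$ for real $t$ when $X$ takes its values in an interval of length $L$. We apply it to $\zeta$ under the uniform law on $[0,1]$:
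$$
\log\int_0^1e^{-h\zeta(w)}\,dw\le-\frac{h^2}{144}+\frac{h^2L^2}{8}\le0 .
$$
Hence $C\ge0$.

Extend $\tau$ by the linear Volterra equation
\begin{equation}
\label{linear}
\tau(v)=C+\int_{v-1}^v\tau(w)\,dw,\qquad v>1 .
\end{equation}
The extension is continuous on $[0,\infty)$. It is positive, because the right side of \eqref{linear} would be positive at a first zero. Define $\xi=\tau'/(h\tau)$ on $(1,\infty)$. From $\tau'(v)=\tau(v)-\tau(v-1)$, we get
\begin{equation}
\label{delay}
\xi(v)=\frac{1-e^{-hA\xi(v)}}{h},\qquad v>1 .
\end{equation}

The two functions $\sigma_\pm=\frac h2\tau\pm\tau'$ are nonnegative on $[0,1]$. They satisfy $\sigma_\pm(v)=hC/2+\int_{v-1}^v\sigma_\pm$ for $v>1$, so their negative parts vanish by Gronwall's inequality. Therefore $|\xi|\le1/2$ on $[0,\infty)$, and $|A\xi|\le1/2$ on $(1,\infty)$.

Finally, by \eqref{linear} and Jensen's inequality,
$$
1\ge\int_0^1\frac{\tau(v-a)}{\tau(v)}\,da\ge\exp\left(-\frac h2D\xi(v)\right),\qquad v>1,
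$$
so $D\xi(v)\ge0$. Inequality~\eqref{G2} applies, and together with \eqref{delay} it gives \eqref{goal} on $(1,\infty)$.

\section{Proof of Lemma~\ref{lemmarates}}
\label{apprates}

Let $k_1=\E f/\E W$. By \eqref{moments}, this is a probability density on $[0,1]$ with mean $c$.

\subsection*{Part (i)}

Take $0<\varepsilon<\min(\beta,\gamma_0-\beta)$ and $\phi(v)=(\beta+\varepsilon\min(v,1))^+$. This function is nondecreasing and at most $\gamma_0$, so $\F_f\phi\le\Lambda(\phi)\le\phi$ everywhere. For $v\in[0,1]$, we have $(f*\phi)(v)=(\beta+\varepsilon v)W-\varepsilon\int_0^1af(a)\,da$. Since $\Lambda'(\beta)=1$, Taylor's formula gives
$$
\phi(v)-\F_f\phi(v)=\gamma_b+\varepsilon\lambda\,\E\left(e^{\beta W}\int_0^1af(a)\,da\right)+O(\varepsilon^2),
$$
uniformly on $[0,1]$. The coefficient of $\varepsilon$ is positive, so \eqref{super} holds with some $\theta>\gamma_b$ when $\varepsilon$ is small.

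\subsection*{Part (ii)}

The function $\E(e^{sW}-1)/s$ is strictly increasing where it is finite, and it tends to $\E W$ as $s\downarrow0$. Hence $\gamma_0\to0$ as $\varrho\to1$.

Let $U$ be the renewal measure of $k_1$, including its atom at 0. By Blackwell's theorem, $U([v-1,v])\to1/c$ as $v\to\infty$. Since $b<c$, we can choose $v_0\ge2$ and then $s>0$ such that the function
$$
\phi_1(v)=b\,U([v-1,v])+s\,U((-\infty,v])
$$
is at most 1 on $[v_0-1,v_0]$. This function does not depend on $\lambda$ and is bounded on $[0,v_0]$. It vanishes for $v<0$, and $\phi_1=b\one+s+k_1*\phi_1$ on $[0,\infty)$.

Let $\phi=\gamma_0\phi_1$ on $(-\infty,v_0]$ and $\phi=\gamma_0$ on $(v_0,\infty)$. For $v<0$, both sides of \eqref{super} vanish. For $v>v_0$, we have $\F_f\phi(v)\le\Lambda(\gamma_0)=\phi(v)$. On $[0,v_0]$, since $W$ has an exponential moment, we have uniformly
$$
\F_f\phi=\varrho\,k_1*\phi+O(\gamma_0^2)\le\phi-b\gamma_0\one-s\gamma_0+O(\gamma_0^2).
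$$
So \eqref{super} holds with $\theta=b\gamma_0$ when $\varrho$ is close to 1.

\subsection*{Part (iii)}

Let $\mu$ be the rate of $W$, so that $\Lambda(s)=\lambda s/(\mu-s)$ and $\gamma_0=\mu-\lambda$. We first show that
\begin{equation}
\label{linearbound}
\F_f\phi\le k_1*\phi\quad\text{for every nondecreasing }\phi\text{ with }0\le\phi\le\gamma_0 .
\end{equation}
Fix $v$ and set
$$
H(a)=\exp\left(\delta\int_0^a(\phi(v-w)-\mu)\,dw\right),\qquad \psi=\frac{\int_0^1\phi(v-a)H(a)\,da}{\int_0^1H(a)\,da}.
$$
Then $1-H(1)=\delta(\mu-\psi)\int_0^1H>0$. Writing $W=(j+a)\delta$ with $j$ an integer and $0\le a<1$, we get
$$
\E e^{(f*\phi)(v)}=\mu\delta\sum_{j\ge0}H(1)^j\int_0^1H(a)\,da=\frac{\mu}{\mu-\psi}.
$$
Thus $\F_f\phi(v)=\Lambda(\psi)\le\psi$. By \eqref{periodicmean}, $k_1(a)$ is proportional to $e^{-\mu\delta a}$, so $H/k_1$ is nondecreasing. Since $\phi(v-a)$ is nonincreasing in $a$, Chebyshev's integral inequality for the density $k_1$ gives $\psi\le(k_1*\phi)(v)$. This proves \eqref{linearbound}.

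Now let $\theta=c\gamma_0/(1+c)$. Let $\phi(v)$ equal $0$ for $v<0$, $\theta(1+v/c)$ on $[0,1]$, and $\gamma_0$ for $v>1$. This function is nondecreasing, so \eqref{linearbound} gives \eqref{super} outside $[0,1]$.

Let $Y$ have density $k_1$. For $0\le v<1$, the law of $Y-v$ given $Y>v$ is the law of $Y$ given $Y\le1-v$, and its mean is at most $c$. Hence, for $v\in[0,1]$,
$$
(k_1*\phi)(v)=\frac\theta c\Bigl(v-\E(c+v-Y;Y>v)\Bigr)\le\frac{\theta v}{c}=\phi(v)-\theta .
$$
With \eqref{linearbound}, this gives \eqref{super} on $[0,1]$.

\end{document}
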